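\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ps}{\pi_*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Np}{N_{\mathrm{pure}}}
\newcommand{\Na}{N_{\mathrm{apx}}}

\title{User-Level Private Learning of Markov Chains:\\
Tight Pure and Approximate Rates for Short and Long Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors, how many length-$T$ trajectories are needed to learn an $S$-state transition matrix in maximum row-wise $\ell_1$ error under user-level differential privacy, both pure and approximate. Gupta, Guzm\'an and Ullah obtained nearly matching bounds for approximate privacy when $T=\tilde\Omega(1/(\gamma\ps))$, where $\gamma$ is the pseudo-spectral gap and $\ps$ the least stationary probability. Under pure privacy their bounds differ by a factor $\sqrt S$. We remove this factor from the upper bound. We also extend both characterizations to every $T\ge2$ for stationary starts, and to every $T\gtrsim\gamma^{-1}\log(1/\ps)$ for arbitrary starts. In the new range, slow mixing raises the cost of privacy, and we identify by how much. The main tool is a pure private mechanism for sums of independent vectors whose noise in every coordinate scales with the typical size of one fixed projection of a summand, in place of its $\ell_1$ norm.
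\end{abstract}

\section{Introduction}

When each person in a dataset contributes a whole sequence, differential privacy (DP) \cite{DMNS} should hide the whole sequence. Longer sequences carry more information, but they also give each person more influence on the output. Gupta, Guzm\'an and Ullah \cite{GGU} studied this trade-off for Markov chains. Each of $N$ users holds an independent length-$T$ trajectory of an ergodic chain on $S$ states, and every row of the transition matrix must be learned to $\ell_1$ error $\alpha$. The stationary probabilities are at least $\ps$ and the pseudo-spectral gap is at least $\gamma$.

Their main estimator needs $T=\tilde\Omega(1/(\gamma\ps))$, so that every user visits every state. For such $T$ it is nearly optimal under approximate DP, and within a factor $\tilde O(\sqrt S)$ of optimal under pure DP. For shorter trajectories they give an estimator whose privacy cost, $\tilde O(S/(\alpha\eps\ps))$ users, does not decrease with $T$. The pure-DP gap and the case of shorter trajectories are both left open there. This leads to the following question.
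\begin{quote}
\emph{What is the user complexity, under pure and under approximate DP, when a user may see only a small part of the state space?}
\end{quote}
The answer involves the time scale $\tau:=\min\{T,1/\gamma\}$. Define
\begin{gather}
N_0:=\frac{S}{\ps T\alpha^2}+\frac{S^{3/2}}{\alpha\eps\sqrt{\ps T}}+\frac{S\sqrt\tau}{\alpha\eps\ps T},\label{eq:N0}\\
\Np:=N_0+\frac{S^2}{\eps}+\frac{S\tau}{\eps\ps T},\qquad
\Na:=N_0+\frac1\eps+\frac{\tau}{\eps\ps T}.\label{eq:rates}
\end{gather}
We prove that the user complexity is $\tilde\Theta(\Np)$ under pure DP and $\tilde\Theta(\Na)$ under approximate DP. Table~\ref{tab} compares these rates with the earlier ones.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lccc}
\toprule
&Upper bound \cite{GGU}&Lower bound \cite{GGU}&This paper (upper and lower)\\
Length&$T=\tilde\Omega(\frac1{\gamma\ps})$&$T=\tilde\Omega(\frac1{\ps})$&$T\ge2$ or $T=\tilde\Omega(\frac1\gamma)$\\
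\midrule
$\eps$-DP&$\frac{S^2}{\alpha\eps\sqrt{\ps T}}+\frac{S^2}\eps$&$\frac{S^{3/2}}{\alpha\eps\sqrt{\ps T}}+\frac{S^2}\eps$&
$\frac{S^{3/2}}{\alpha\eps\sqrt{\ps T}}+\frac{S^2}\eps+\frac{S\sqrt\tau}{\alpha\eps\ps T}+\frac{S\tau}{\eps\ps T}$\\
$(\eps,\delta)$-DP&$\frac{S^{3/2}}{\alpha\eps\sqrt{\ps T}}+\frac1\eps$&$\frac{S^{3/2}}{\alpha\eps\sqrt{\ps T}}+\frac1\eps$&
$\frac{S^{3/2}}{\alpha\eps\sqrt{\ps T}}+\frac1\eps+\frac{S\sqrt\tau}{\alpha\eps\ps T}+\frac{\tau}{\eps\ps T}$\\
\bottomrule
\end{tabular}
\caption{User complexity under user-level privacy. Each entry omits the sampling term $S/(\ps T\alpha^2)$ and polylogarithmic factors, including those in $1/\delta$. The two length conditions in the last column are for stationary and arbitrary starts, respectively.}
\label{tab}
\end{table}

\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{Estimators for short and long trajectories.} We attain \eqref{eq:rates} up to logarithms (Theorem~\ref{thm:upper}). For long trajectories, this saves a factor $\sqrt S$ in the pure-DP term that couples privacy and accuracy.
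\item \textbf{Matching lower bounds.} One family of chains shows that every term is necessary, with no logarithmic loss, for all $T\ge2$, $\ps\le1/S$ and $\gamma\le1/2$ (Theorem~\ref{thm:lower}). For $T\ge1/\gamma$, it also supplies the mixing term absent from the item-level lower bound of \cite{GGU}.
\item \textbf{Private sums and product distributions.} We give a pure-DP sum mechanism with a guarantee in each coordinate (Theorem~\ref{thm:sum}). It also closes the $\sqrt d$ gap of \cite{GGU} for products of $d$ discrete distributions (Theorem~\ref{thm:product}).
\end{itemize}
These are results about user complexity. Our pure-DP estimators are not computationally efficient.

\subsection{Overview of techniques}

\paragraph{Pure privacy with small error in every row.}
The usual volume analysis of the exponential mechanism controls the total error over all $S^2$ entries. It does not stop that error from falling on one row. We score a candidate sum by a \emph{soft} maximum, over sign vectors, of sums of clipped projections. The Gibbs distribution behind the soft maximum is itself private, so a sign vector drawn from it is nearly independent of any one user and rarely triggers clipping. Stein's method then shows that each coordinate of the error has almost the law it would have without clipping.

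\paragraph{Learning from partial coverage.}
A short trajectory does not yield an estimate of $P$, so we work with its residual counts relative to a public guess. We scale row $i$ by roughly $\pi_i^{-1/2}$. At the true matrix, a fixed signed sum of the scaled residuals is a martingale with variance proxy $\sum_t1/\pi_{X_t}$. This is $\tilde O(ST+\tau/\ps)$: the first term is its mean, and the second is the effect of one stay of length $\tau$ among rare states. Releasing the summed residuals improves the guess by a constant factor, and we repeat.

\paragraph{Lower bounds.}
We hide a doubly stochastic matrix inside a cluster of rare states that is entered and left only at resets, which occur at rate $\gamma$. Only users who meet the cluster carry information. When they are few, each of them carries more, which strengthens both fingerprinting and packing arguments.

\subsection{Related Work}
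Without privacy, this loss was studied by Wolfer and Kontorovich \cite{WK} and by Chan, Ding and Li \cite{CDL}. Their lower bounds also exploit the time needed to reach all states. For one discrete distribution, the user-level rates are known under approximate DP \cite{Liu,NME} and pure DP \cite{Few}, and Kamath, Majid, Moitra, Mouzakis and Ullman \cite{KMMMU} recently attained the pure rate in polynomial time. Composing such an estimator over the rows gives the pure upper bound of \cite{GGU}. Worst-coordinate guarantees under pure DP are known for Gaussian means \cite{HKMN} and for query release \cite{Fitz}. The latter depend on the logarithm of the size of the data universe, which is $T\log S$ here.

Our proofs use several existing ideas. The sum mechanism is an exponential mechanism \cite{MT}, and scores built from truncated one-dimensional statistics appear in \cite{KSU,HKM,Few}. Its analysis combines the generalization property of DP \cite{DFH} with the density form of Stein's method \cite{SDHR}. We are not aware of an earlier use of this combination. Iterative shrinking of a clipping radius comes from \cite{KLSU,Coin}. The search for a stable subset of users is taken from \cite{KL,Convex}. The lower bounds adapt the fingerprinting and score arguments of \cite{KLSU,CWZ}, also used in \cite{GGU}, and the coupling form of packing \cite{ASZ}.

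\subsection{Preliminaries}
For a matrix $M$, let $M_i$ be its $i$th row, $\|M\|_F$ its Frobenius norm and $\|M\|_{\max}$ its largest absolute entry. The loss is $\rho(P,Q)=\max_i\|P_i-Q_i\|_1$. By the triangle inequality, an $\ell_1$ projection of each row onto the simplex at most doubles the distance to any stochastic matrix. The letters $c,C$ and the symbols $\gtrsim,\asymp$ refer to universal constants.

Let $P$ be ergodic with stationary law $\pi$, and put $\Pi=\mathbf1\pi$. Its pseudo-spectral gap \cite{Paulin} is
\[
\gamma_{ps}(P)=\max_{k\ge1}\frac{1-\|P^k-\Pi\|_\pi^2}{k},
\]
where $\|\cdot\|_\pi$ is the operator norm on $L^2(\pi)$. The numerator is the spectral gap of $(P^*)^kP^k$, with $P^*$ the time reversal. Let $\mathcal C(S,\ps,\gamma)$ be the set of ergodic chains on $[S]$ with $\min_i\pi_i\ge\ps$ and $\gamma_{ps}\ge\gamma$. Throughout, $S\ge3$, $0<\ps\le1/S$, $0<\gamma\le1$ and $0<\eps\le1$.

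\paragraph{Problem formulation.}
User $u\in[N]$ holds an independent trajectory $X^u_1,\dots,X^u_T$ with initial law $\mu_u$. Two datasets are neighbors if they differ in one trajectory. An estimator $\mathcal M$ is $(\eps,\delta)$-DP if $\PP(\mathcal M(x)\in E)\le e^\eps\PP(\mathcal M(x')\in E)+\delta$ for all events $E$ and all neighbors $x,x'\in([S]^T)^N$. The case $\delta=0$ is pure $\eps$-DP. The estimator knows $S,\ps,\gamma$ but not $\pi$. It is $(\alpha,f)$-accurate if $\PP(\rho(\widehat P,P)>\alpha)\le f$ for all $P\in\mathcal C(S,\ps,\gamma)$ and all permitted initial laws. Put $t_0=\lceil\gamma^{-1}(1+2\log(16/\ps))\rceil$. We consider two models.
\begin{itemize}
\item[(W)] \emph{Warm starts:} $T\ge2$, and $|\mu_u(i)/\pi_i-1|\le1/16$ for all $u,i$. This includes stationary starts.
\item[(A)] \emph{Arbitrary starts:} $T\ge2t_0$, and the $\mu_u$ are unrestricted.
\end{itemize}
Some length condition is needed in (A). If $T=2$ and all users start in the same state, only one row is ever observed.

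\section{Learning Markov Chains under User-Level Privacy}\label{sec:markov}

\begin{theorem}[Proof in Appendix~\ref{app:upper}]\label{thm:upper}
Let $\alpha,f,\delta\in(0,1)$. In each of the models (W) and (A), there are $(\alpha,f)$-accurate estimators that are
\begin{enumerate}
\item[(i)] $\eps$-DP and use $O\big(\Np\log^4\frac{ST}{\ps\alpha\eps f}\big)$ users;
\item[(ii)] $(\eps,\delta)$-DP and use $O\big(\Na\log^4\frac{ST}{\ps\alpha\eps f\delta}\big)$ users.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch]
We first estimate each $\pi_i$ within a constant factor. We then refine a public guess of $P$ on fresh batches of users, releasing the scaled residuals with the mechanism of Section~\ref{sec:sum}. This gives (i). Gaussian noise in the same iteration gives (ii) when $\ps T+\tau\le S/\alpha^2$. In the remaining case, an $\eps$ fraction of the users already has small sampling error. We subsample such a fraction, privately test that its empirical matrix is stable under deletions, and perturb that matrix.
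\end{proof}

The next result shows that both rates are optimal up to the logarithms. Its hard instances are stationary, so it applies in both models.

\begin{theorem}[Proof in Appendix~\ref{app:lower}]\label{thm:lower}
Let $T\ge2$, $\gamma\le1/2$ and $0<\alpha\le1/128$. Every estimator that is $(\alpha,1/4)$-accurate for stationary starts needs $N\ge\tau/(32\ps T)$. If it is also $(\eps,\delta)$-DP with $0\le\delta\le\eps/(16S)$, then
\[
N\gtrsim N_0+\frac M\eps+\frac{\sqrt M\,\tau}{\eps\ps T},\qquad M:=\min\{S^2,\log(\eps/\delta)\}.
\]
In particular $N\gtrsim\Na$. When $\delta=0$ we have $M=S^2$, so $N\gtrsim\Np$.
\end{theorem}

\begin{proof}[Sketch]
A cluster of $s$ states holds $s^2/4$ parameters, and a user meets it with probability at most $q\asymp\min\{1,s\ps T/\tau\}$. Fingerprinting gives $N\gtrsim s^{3/2}/(\alpha\eps\sqrt{q\ps T})$, which we use with $s\asymp S$. Packing gives $N\gtrsim\min\{s^2,M\}/(\eps q)$, which we use with $s\asymp\sqrt M$.
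\end{proof}

\paragraph{The role of the trajectory length.}
The two privacy terms of $N_0$ together have order
\[
\frac{S}{\alpha\eps\ps\sqrt T}\ \text{ if }T\le\frac1\gamma,\qquad
\frac{S}{\alpha\eps\ps T\sqrt\gamma}\ \text{ if }\frac1\gamma\le T\le\frac1{\gamma S\ps},\qquad
\frac{S^{3/2}}{\alpha\eps\sqrt{\ps T}}\ \text{ if }T\ge\frac1{\gamma S\ps}.
\]
The decay is faster in the middle range, where longer trajectories increase the number of users who meet the rare states.

\paragraph{Item-level privacy.}
The item-level upper bound of \cite{GGU} contains a term $1/(\gamma\ps T)$ that their lower bound does not match. The first claim of Theorem~\ref{thm:lower} uses no privacy. It therefore shows that this term is necessary whenever $T\ge1/\gamma$.

\section{Private Sums and Product-Distribution Estimation with Pure DP}\label{sec:sum}

The Laplace mechanism scales its noise to $\|z_u\|_1=\max_{v\in\{\pm1\}^D}\ip v{z_u}$. The following mechanism needs only a bound that holds with high probability for each \emph{fixed} $v$. For a vector of independent signs, that bound is $\tilde O(\sqrt D)$, while the $\ell_1$ norm is $D$.

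\begin{algo}[\textsc{SoftSum}$_{B}$]\label{alg:sum}
\emph{Input:} $z_1,\dots,z_n\in\RR^D$, a level $B>0$, and $\eps$.
\begin{enumerate}
\item Let $\lambda=\eps/(4B)$, and let $\psi$ clip real numbers to $[-B,B]$. Define
\[
h(v)=\sum_{u=1}^n\psi(\ip v{z_u}),\qquad
W(y)=\sum_{v\in\{\pm1\}^D}e^{\lambda(h(v)-\ip vy)}.
\]
\item Output $Y\in\RR^D$ with density proportional to $1/W(y)$.
\end{enumerate}
\end{algo}

\begin{theorem}[Proof in Appendix~\ref{app:sum}]\label{thm:sum}
Algorithm~\ref{alg:sum} is $\eps$-DP under replacement of one vector. Suppose that its inputs $Z_1,\dots,Z_n$ are independent, and that $\PP(|\ip v{Z_u}|>B)\le\beta$ for every $u$ and every fixed $v\in\{\pm1\}^D$. Then, for all $t>0$,
\[
\PP\Big(\Big\|Y-\sum_uZ_u\Big\|_{\max}>\frac{4Bt}\eps\Big)\le D\,(2e^{-t}+60n\beta).
\]
\end{theorem}

\paragraph{Product distributions.}
Let $P$ be a $d\times k$ row-stochastic matrix with $k\ge2$, and let each user hold $m$ independent samples from $\bigotimes_{i=1}^dP_i$. For $k\ge40$ and $\alpha<1/48$, it is shown in \cite{GGU} that an $\eps$-DP estimator with $\rho$-error $\alpha$ and success probability $2/3$ needs $\Omega(N_{\mathrm{prod}})$ users, where
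\[
N_{\mathrm{prod}}=\frac k{m\alpha^2}+\frac{k\sqrt d}{\alpha\eps\sqrt m}+\frac{kd}\eps.
\]
Their upper bound has $d$ in place of $\sqrt d$. We show that the lower bound is the right one.

\begin{theorem}[Proof in Appendix~\ref{app:product}]\label{thm:product}
For $\alpha,f\in(0,1)$, there is a user-level $\eps$-DP estimator that achieves $\rho(\widehat P,P)\le\alpha$ with probability at least $1-f$ using $O\big(N_{\mathrm{prod}}\log^{5/2}\frac{kd}{\alpha\eps f}\big)$ users.
\end{theorem}

\section{Conclusion and Open Problems}
Up to polylogarithmic factors, \eqref{eq:rates} gives the user complexity of learning a Markov chain under pure and approximate DP. Three questions remain.
\begin{itemize}
\item \textbf{Running time.} Only the Gaussian version of our iteration is known to run in polynomial time. Can the pure rate be attained efficiently, as it can for one row \cite{KMMMU}?
\item \textbf{Logarithms.} We have not found the exact dependence on $\log(1/\delta)$. For long trajectories, the approximate-DP upper bound of \cite{GGU} has fewer logarithmic factors than ours.
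\item \textbf{Cold starts.} Our upper bounds do not cover arbitrary starts with $T<2t_0$.
\end{itemize}

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{ASZ} J.~Acharya, Z.~Sun, H.~Zhang. Differentially private Assouad, Fano, and Le Cam. ALT 2021.
\bibitem{BBG} B.~Balle, G.~Barthe, M.~Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.
\bibitem{Bill} P.~Billingsley. Statistical methods in Markov chains. \emph{Ann.\ Math.\ Statist.}, 1961.
\bibitem{Coin} S.~Biswas, Y.~Dong, G.~Kamath, J.~Ullman. CoinPress: practical private mean and covariance estimation. NeurIPS 2020.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{CWZ} T.~T.~Cai, Y.~Wang, L.~Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
\bibitem{CDL} S.~O.~Chan, Q.~Ding, S.~H.~Li. Learning and testing irreducible Markov chains via the $k$-cover time. ALT 2021.
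\bibitem{DFH} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, A.~Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem{DR} C.~Dwork, A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
\bibitem{Fitz} J.~Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.
\bibitem{Convex} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, R.~Meka, C.~Zhang. On user-level private convex optimization. ICML 2023.
\bibitem{Few} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, R.~Meka, C.~Zhang. User-level differential privacy with few examples per user. NeurIPS 2023.
\bibitem{GGU} D.~Gupta, C.~Guzm\'an, E.~Ullah. Differentially private learning of Markov chains: near-optimal sample complexity for item and user level privacy. arXiv:2610.19335, 2026.
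\bibitem{HKM} S.~Hopkins, G.~Kamath, M.~Majid. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. STOC 2022.
\bibitem{HKMN} S.~Hopkins, G.~Kamath, M.~Majid, S.~Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.
\bibitem{KLSU} G.~Kamath, J.~Li, V.~Singhal, J.~Ullman. Privately learning high-dimensional distributions. COLT 2019.
\bibitem{KMMMU} G.~Kamath, M.~Majid, A.~Moitra, A.~Mouzakis, J.~Ullman. Efficient and optimal learning of discrete distributions with person-level privacy. arXiv:2610.31612, 2026.
\bibitem{KSU} G.~Kamath, V.~Singhal, J.~Ullman. Private mean estimation of heavy-tailed distributions. COLT 2020.
\bibitem{KL} N.~Kohli, P.~Laskowski. Differential privacy for black-box statistical analyses. PoPETs 2023.
\bibitem{Liu} Y.~Liu, A.~T.~Suresh, F.~Yu, S.~Kumar, M.~Riley. Learning discrete distributions: user vs item-level privacy. NeurIPS 2020.
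\bibitem{MT} F.~McSherry, K.~Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem{NME} S.~Narayanan, V.~Mirrokni, H.~Esfandiari. Tight and robust private mean estimation with few users. ICML 2022.
\bibitem{Paulin} D.~Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron.\ J.\ Probab.}, 2015.
\bibitem{SDHR} C.~Stein, P.~Diaconis, S.~Holmes, G.~Reinert. Use of exchangeable pairs in the analysis of simulations. IMS Lecture Notes 46, 2004.
\bibitem{WK} G.~Wolfer, A.~Kontorovich. Statistical estimation of ergodic Markov chain kernel over discrete state space. \emph{Bernoulli}, 2021.
\end{thebibliography}

\appendix
\section{Auxiliary Lemmas and Results}

\paragraph{Privacy facts.}
Besides the Laplace mechanism, post-processing and basic composition \cite{DR}, we use the following.
\begin{itemize}
\item[(P1)] Let $0<\eps'<1$. Two spherical Gaussians whose means are at Euclidean distance at most $\Delta$, and whose common standard deviation exceeds $\Delta\sqrt{2\log(1.25/\delta)}/\eps'$, are $(\eps',\delta)$-indistinguishable \cite[Theorem A.1]{DR}.
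\item[(P2)] Running a $(1,\delta)$-DP algorithm on a uniformly random $n$-subset of $N$ users is $(\log(1+(e-1)n/N),\,n\delta/N)$-DP \cite{BBG}.
\item[(P3)] If $\mathcal M$ is $(\eps,\delta)$-DP and $x,x'$ differ in at most $k$ users, then $\PP(\mathcal M(x)\in E)\le e^{k\eps}(\PP(\mathcal M(x')\in E)+\delta/\eps)$. This follows by iterating the definition.
\item[(P4)] If $Y,Y'$ are $(\eps,\delta)$-indistinguishable and $|\varphi|\le B$, then $\EE\varphi(Y)\le\EE\varphi(Y')+2\eps\EE|\varphi(Y')|+2\delta B$. This follows by integrating the tails of $\varphi_+$ and $\varphi_-$ and using $e^\eps-1\le2\eps$; see \cite{KLSU,GGU}.
\end{itemize}

\paragraph{Conventions.}
For Markov chains, let $m=T-1$ and $\eta=e^{-L}$, where $L$ is a large constant $C_0$ times the logarithm in the relevant part of Theorem~\ref{thm:upper}. For large $C_0$ we have $\min\{m,t_0\}\le L\tau$ and, in part (ii), $L>8\log(1.25/\delta)$. No other constant depends on $C_0$, apart from the implied constants in the final user counts.

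Our algorithms ignore surplus users, and $\Np,\Na=O(S/(\ps\alpha^2\eps))$. Consequently, each union bound below costs $\eta$ times a fixed polynomial in $L$ and $ST/(\ps\alpha\eps)$. For large $C_0$ the total is at most $f$. We call events that hold outside such a failure probability \emph{typical}.

Let $K^u_{ij}$ count the transitions $i\to j$ of user $u$. Write $K^u_{i\cdot}$ for the row of counts, $k^u_i=\sum_jK^u_{ij}$ for its total, and $E^u_i=K^u_{i\cdot}-k^u_iP_i$ for the residual. A superscript $I$ denotes the sum over $u\in I$. Put
\[
\Lambda=S\ps T+\tau,\quad H=\ps T+\tau,\quad V=4L^2\Lambda/\ps,\quad U=4L^2H/\ps.
\]
Then $U\le V\le SU$, and
\begin{equation}\label{eq:compact}
N_0\asymp\frac S{\ps T\alpha^2}+\frac{S\sqrt\Lambda}{\alpha\eps\ps T},\qquad
\Np=N_0+\frac{S\Lambda}{\eps\ps T},\qquad \Na=N_0+\frac H{\eps\ps T}.
\end{equation}

\begin{lemma}[Mixing]\label{lem:mix}
If $P\in\mathcal C(S,\ps,\gamma)$ and $t\ge t_0$, then $|P^t_{xy}/\pi_y-1|\le1/16$ for all $x,y$.
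\end{lemma}
\begin{proof}
Some $k\le1/\gamma$ has $\|P^k-\Pi\|_\pi^2\le1-k\gamma$. Hence $\|P^t-\Pi\|_\pi\le e^{-k\gamma\lfloor t/k\rfloor/2}\le e^{(1-\gamma t)/2}\le\ps/16$. Testing against the indicators of $x$ and $y$ gives $|P^t_{xy}/\pi_y-1|\le\|P^t-\Pi\|_\pi/\sqrt{\pi_x\pi_y}$.
\end{proof}

\begin{lemma}[Occupation counts]\label{lem:occ}
In model (W), fix a user $u$, a state $i$ and a set $I$ of $n$ users. Each of the following fails with probability at most $2\eta$:
\begin{enumerate}
\item[(a)] $\sum_jk^u_j/\pi_j\le V$;
\item[(b)] $k^u_i/\pi_i\le U$;
\item[(c)] $\frac78nm\pi_i\le k^I_i\le\frac98nm\pi_i$, provided $nm\ge CU$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi:[S]\to[0,1/\ps]$ and $F=\sum_{t=1}^m\phi(X_t)$. By Lemma~\ref{lem:mix}, from any initial state the mean of $F$ is at most
\[
A:=L\tau/\ps+2T\sum_j\pi_j\phi(j).
\]
We use Kac's moment argument. Bound $F^r$ by $r!\sum_{t_1\le\dots\le t_r}\prod_l\phi(X_{t_l})$, and sum out $t_r,\dots,t_2$ in turn with the Markov property. This gives
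\begin{equation}\label{eq:kac}
\EE F^r\le r!\,A^{r-1}\EE F\le r!\,A^r.
\end{equation}
Thus $\EE e^{F/(2A)}\le2$ and $\PP(F>2AL)\le2\eta$. The choice $\phi(j)=1/\pi_j$ proves (a), and $\phi=\mathbf1_{\{i\}}/\pi_i$ proves (b).

For (c), let $F_u=k^u_i/\pi_i$. A step of the chain preserves warmness, so $|\EE F_u-m|\le m/16$. By \eqref{eq:kac}, $\sum_{u\in I}\EE F_u^r\le\frac{r!}2(4Anm)A^{r-2}$ for all $r\ge2$. Under this moment condition, Bernstein's inequality \cite[Section 2.8]{BLM} gives
\[
\PP\Big(\Big|\sum_{u\in I}(F_u-\EE F_u)\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2(4Anm+Ax)}\Big).
\]
Take $x=nm/16$ and use $AL\le U$.
\end{proof}

\begin{lemma}[Residuals]\label{lem:res}
\begin{enumerate}
\item[(a)] Fix a set $I$ of users and a state $i$. Then $\|E^I_i\|_2\le2\sqrt{Lk^I_i}$, except with probability $|I|m\eta$.
\item[(b)] Fix a user $u$, weights $w\in\RR^S$, signs $v\in\{\pm1\}^{S\times S}$ and $V'>0$. Then
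\[
\PP\Big(\Big|\sum_iw_i\ip{v_i}{E^u_i}\Big|>\sqrt{2LV'}\ \text{ and }\ \sum_iw_i^2k^u_i\le V'\Big)\le2\eta.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\Xi_r$ be the centered count vector of $r$ independent draws from $P_i$. Its Euclidean norm has mean at most $\sqrt r$ and changes by at most $\sqrt2$ when one draw changes. For any $L\ge1$, McDiarmid's inequality therefore gives
\begin{equation}\label{eq:mcd}
\PP(\|\Xi_r\|_2>2\sqrt{Lr})\le e^{-L}.
\end{equation}
As in \cite{Bill}, generate the trajectories in $I$ one after another, reading each departure from $i$ off a single i.i.d.\ sequence with law $P_i$. Then $E_i^I=\Xi_{k_i^I}$. Take a union bound over $r\le|I|m$.

(b) The sum is the final value of a martingale $(Q_t)$ with increments $w_{X_t}(v_{X_t,X_{t+1}}-\ip{v_{X_t}}{P_{X_t}})$. Given the past, such an increment lies in an interval of length $2|w_{X_t}|$. By Hoeffding's lemma, $\exp(sQ_t-\frac{s^2}2\sum_{l\le t}w_{X_l}^2)$ is a supermartingale. Apply Markov's inequality with $s=\pm\sqrt{2L/V'}$.
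\end{proof}

\section{Proofs of Section~\ref{sec:sum}}
\subsection{Proof of Theorem~\ref{thm:sum}}\label{app:sum}

Since $W(y)\ge e^{\lambda(\|y\|_1-nB)}$, the density $p\propto1/W$ is well defined, smooth and exponentially decaying.

\paragraph{Privacy guarantee.}
Replacing one vector changes each $h(v)$ by at most $2B$. It therefore changes each summand of $W(y)$, the sum $W(y)$, and the integral $\int1/W$ by factors in $[e^{-\eps/2},e^{\eps/2}]$. Hence $p(y)$ changes by a factor of at most $e^\eps$.

\paragraph{An auxiliary sign vector.}
For the analysis only, given $Y=y$, draw $\sigma\in\{\pm1\}^D$ with
\[
\PP(\sigma=v\mid Y=y)=e^{\lambda(h(v)-\ip vy)}/W(y).
\]
These probabilities also change by a factor of at most $e^\eps$ between neighbors, so $\sigma$ is $2\eps$-DP. Let $q_z$ be its law on input $z$, and let $Z^{-u}$ be the input with $Z_u$ replaced by $0$. As $Z^{-u}$ is independent of $Z_u$,
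\begin{align*}
\PP(|\ip\sigma{Z_u}|>B)&=\sum_v\EE\big[q_Z(v)\mathbf1\{|\ip v{Z_u}|>B\}\big]\\
&\le e^{2\eps}\sum_v\EE[q_{Z^{-u}}(v)]\;\PP(|\ip v{Z_u}|>B)\le e^2\beta.
\end{align*}
Fix a coordinate $j$. The same bound holds for $\sigma$ with its $j$th sign flipped. Let $\sigma^+$ and $\sigma^-$ be $\sigma$ with that sign set to $+1$ and $-1$, and let $\mathcal B$ be the event that $|\ip{\sigma^\pm}{Z_u}|>B$ for some $u$ and some choice of sign. Then $\PP(\mathcal B)\le2e^2n\beta$. Outside $\mathcal B$, nothing is clipped at $\sigma^\pm$, so
\begin{equation}\label{eq:unclipped}
g:=\tfrac12\big(h(\sigma^+)-h(\sigma^-)\big)=\sum_uZ_{uj}.
\end{equation}

\paragraph{Utility guarantee.}
Let $X=\lambda(Y_j-\sum_uZ_{uj})$, and let $\phi:\RR\to\RR$ be bounded and Lipschitz. Condition on the input. Differentiating $1/W$ gives $\partial_jp(y)=\lambda p(y)\,\EE[\sigma_j\mid Y=y]$. Integration by parts in $y_j$ then yields
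\[
\EE\phi'(X)=-\EE[\phi(X)\sigma_j].
\]
Given the input, $Y$ and the other signs, the mean of $\sigma_j$ is $\tanh(\lambda(g-Y_j))$. By \eqref{eq:unclipped}, this equals $-\tanh X$ outside $\mathcal B$. Averaging over the input, we obtain
\begin{equation}\label{eq:stein}
\big|\EE[\phi'(X)-\phi(X)\tanh X]\big|\le2\sup|\phi|\cdot\PP(\mathcal B).
\end{equation}
Let $\nu$ be the law with density proportional to $1/\cosh x$. Put $A=\{x:|x|>t\}$ and
\[
\phi(x)=\cosh x\int_{-\infty}^x\frac{\mathbf1_A(s)-\nu(A)}{\cosh s}\,ds.
\]
The integrand has total integral zero, so $|\phi(x)|\le\cosh x\int_{|x|}^\infty2e^{-s}ds\le2$. Moreover $\phi'(x)-\phi(x)\tanh x=\mathbf1_A(x)-\nu(A)$ for $x\ne\pm t$. Thus $\phi$ is Lipschitz. Since $X$ has a density, \eqref{eq:stein} gives
\[
\PP(|X|>t)\le\nu(A)+4\PP(\mathcal B)\le2e^{-t}+60n\beta.
\]
A union bound over $j$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:product}}\label{app:product}
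Here $L=C_0\log(kd/(\alpha\eps f))$, and $K^u_{ij}$ counts the samples of user $u$ whose $i$th coordinate is $j$. Start from $\Theta=0$ and put $r_\ell=\max\{\alpha/2,2^{-\ell}\}$. In each round $\ell=0,\dots,\lceil\log_2(2/\alpha)\rceil-1$, take $n$ fresh users. Apply \textsc{SoftSum} to the matrices $Z^u=K^u-m\Theta$ with $B_\ell=\sqrt{2Ldm}+dmr_\ell$, and add $Y/(nm)$ to $\Theta$. At the end, project the rows of $\Theta$ onto the simplex. Each user enters one $\eps$-DP computation, so the estimator is $\eps$-DP.

Suppose that $\rho(\Theta,P)\le r_\ell$ at the start of round $\ell$, as is true for $\ell=0$. For fixed signs $v$, the quantity $\ip v{K^u}$ is a sum of $dm$ independent $\pm1$ variables, and $|\EE\ip v{Z^u}|\le dmr_\ell$. By Hoeffding's inequality, Theorem~\ref{thm:sum} applies with $\beta=2e^{-L}$. The new matrix $\Theta'$ is the empirical matrix of the batch plus $(Y-\sum_uZ^u)/(nm)$. By \eqref{eq:mcd} and Theorem~\ref{thm:sum} with $t=L$,
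\[
\rho(\Theta',P)\le2\sqrt{\frac{kL}{nm}}+\frac{4kL\,(\sqrt{2Ldm}+dmr_\ell)}{\eps nm},
\]
except with probability $O(kdn\,e^{-L})$. For $n=\lceil CL^{3/2}N_{\mathrm{prod}}\rceil$, the right side is at most $r_\ell/2\le r_{\ell+1}$. The final error is thus at most $\alpha/2$ before projection and $\alpha$ after it. For large $C_0$, the failure probabilities sum to at most $f$.\qed

\section{Proofs of Section~\ref{sec:markov}}
\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In model (A), discard the first $t_0$ states of every trajectory. By Lemma~\ref{lem:mix}, what remains has a warm start and length at least $\max\{2,T/2\}$. Both $T\Np$ and $T\Na$ are nondecreasing in $T$, so the rates grow by a factor of at most $2$. From now on we work in model (W).

\subsubsection{The iterative estimator}
Let $R=\lceil L\rceil$. Let $G=\sqrt S\,V$ in the pure version and $G=\sqrt{UV}$ in the Gaussian version. In both versions $\sqrt S\,G\ge V$. Define
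\[
r_*=\frac\alpha4\sqrt{\frac{\ps}S},\qquad r_\ell=\max\{r_*,2(3/4)^\ell\},\qquad B_\ell=3\sqrt{LV}+2Gr_\ell.
\]
For large $C_0$, we have $r_R=r_*$ and $8^{-R}\le\ps/5$.

\begin{algo}\label{alg:iter}
\emph{Input:} $2R$ disjoint batches of $n$ users. Each round uses a fresh batch $I$.
\begin{enumerate}
\item Set $a_i=1$ for all $i$, and repeat the following $R$ times. Clip each vector $(k^u_i/a_i)_{i\in[S]}$, $u\in I$, to $\ell_1$ norm $2V$. Let $Y$ be their sum plus independent Laplace noise of scale $4V/\eps$ in each coordinate. Update
\[
a_i\leftarrow\max\Big\{\frac{\ps}2,\ a_i\Big(\frac{Y_i}{nm}+\frac1{16}\Big)\Big\}.
\]
\item Set $\Theta=0\in\RR^{S\times S}$. For $\ell=0,\dots,R-1$:
\begin{enumerate}
\item For $u\in I$, form the matrix $Z^u$ with rows $Z^u_i=(K^u_{i\cdot}-k^u_i\Theta_i)/\sqrt{a_i}$.
\item \emph{Pure version:} let $Y$ be the output of \textsc{SoftSum}$_{B_\ell}$ on these matrices.

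\emph{Gaussian version:} clip them to Frobenius norm $B_\ell$, and let $Y$ be their sum plus independent Gaussian entries of standard deviation $2B_\ell\sqrt L/\eps$.
\item Update $\Theta_i\leftarrow\Theta_i+Y_i/(nm\sqrt{a_i})$ for every $i$.
\end{enumerate}
\item Project the rows of $\Theta$ onto the simplex, and output the result.
\end{enumerate}
\end{algo}

\begin{lemma}[Privacy guarantee]
The pure version of Algorithm~\ref{alg:iter} is $\eps$-DP, and the Gaussian version is $(\eps,\delta)$-DP.
\end{lemma}
\begin{proof}
A user takes part in one round. Given the earlier outputs, that round is private by the Laplace mechanism, by Theorem~\ref{thm:sum}, or by (P1) with $\eps'=\eps/2$. Later rounds depend on that user only through its output.
\end{proof}

\begin{lemma}[Utility guarantee]\label{lem:iter}
Algorithm~\ref{alg:iter} is $(\alpha,f)$-accurate when $n$ is the least integer with
\begin{equation}\label{eq:n}
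nm\ge C\Big(\frac L{r_*^2}+\frac{L^{3/2}\sqrt{SV}}{\eps r_*}+\frac{L\sqrt S\,G}\eps\Big).
\end{equation}
\end{lemma}
\begin{proof}
Condition \eqref{eq:n} implies $nm\ge CLV/\eps\ge CU$, so Lemma~\ref{lem:occ}(c) applies to every batch. In each round we condition on the earlier outputs, which are independent of the current batch.

\emph{The weights.} Suppose that $a_i\ge\frac78\pi_i$ for all $i$, as is true initially. By Lemma~\ref{lem:occ}(a), typically no vector is clipped. The Laplace variables are typically at most $4VL/\eps\le nm/16$ in absolute value. Then $a_iY_i/(nm)$ is within $a_i/16$ of $k_i^I/(nm)$, so by Lemma~\ref{lem:occ}(c) the new weights satisfy
\[
\tfrac78\pi_i\le a_i'\le\tfrac98\pi_i+\tfrac18a_i.
\]
After $R$ rounds, $\frac78\pi_i\le a_i\le\frac97\pi_i+8^{-R}\le\frac32\pi_i$. Hence in Step 2, typically,
\begin{equation}\label{eq:weights}
\sum_i\frac{k^u_i}{a_i}\le2V,\qquad\max_i\frac{k^u_i}{a_i}\le2U,\qquad\frac7{12}\le\frac{k^I_i}{nma_i}\le\frac97.
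\end{equation}

\emph{The noise in one round.} Write $\|M\|_a=\max_i\sqrt{a_i}\|M_i\|_2$. We show by induction that $\|\Theta-P\|_a\le r_\ell$ at the start of round $\ell$. This holds for $\ell=0$, because $\|P\|_a\le\sqrt{3/2}$. Assume it for $\ell$, and decompose
\begin{equation}\label{eq:Z}
Z^u_i=\frac{E^u_i}{\sqrt{a_i}}+\frac{k^u_i}{a_i}\cdot\sqrt{a_i}\,(P_i-\Theta_i).
\end{equation}
We claim that $\xi:=Y-\sum_{u\in I}Z^u$ typically satisfies
\begin{equation}\label{eq:xi}
\|\xi\|_{\max}\le4B_\ell L/\eps.
\end{equation}

In the pure version, fix $v\in\{\pm1\}^{S\times S}$. Use Lemma~\ref{lem:occ}(a), and Lemma~\ref{lem:res}(b) with $w_i=a_i^{-1/2}$ and $V'=2V$. Together with \eqref{eq:Z} and $\|v_i\|_2=\sqrt S$, they give
\[
|\ip v{Z^u}|\le2\sqrt{LV}+2V\sqrt S\,r_\ell\le B_\ell,
\]
except with probability $4\eta$. Theorem~\ref{thm:sum} with $\beta=4\eta$ and $t=L$ yields \eqref{eq:xi}.

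In the Gaussian version, apply Lemma~\ref{lem:res}(a) to each single user. With \eqref{eq:weights} and \eqref{eq:Z}, typically
\[
\|Z^u\|_F\le\Big(\sum_i\frac{4Lk^u_i}{a_i}\Big)^{1/2}+r_\ell\Big(\sum_i\Big(\frac{k^u_i}{a_i}\Big)^2\Big)^{1/2}
\le\sqrt{8LV}+2\sqrt{UV}\,r_\ell\le B_\ell.
\]
Nothing is clipped, and \eqref{eq:xi} follows from the Gaussian tail bound.

\emph{Contraction.} By \eqref{eq:Z}, the updated matrix satisfies
\[
\sqrt{a_i}(\Theta'_i-P_i)=\Big(1-\frac{k^I_i}{nma_i}\Big)\sqrt{a_i}(\Theta_i-P_i)+\frac{E^I_i}{nm\sqrt{a_i}}+\frac{\xi_i}{nm}.
\]
Bound the three terms by \eqref{eq:weights}, Lemma~\ref{lem:res}(a) and \eqref{eq:xi}. This gives
\[
\|\Theta'-P\|_a\le\frac{r_\ell}2+3\sqrt{\frac L{nm}}+\frac{12L^{3/2}\sqrt{SV}}{\eps nm}+\frac{8L\sqrt S\,G}{\eps nm}\,r_\ell.
\]
By \eqref{eq:n} and $r_\ell\ge r_*$, each of the last three terms is at most $r_\ell/12$. So $\|\Theta'-P\|_a\le\frac34r_\ell\le r_{\ell+1}$. At the end, $\|\Theta_i-P_i\|_1\le r_*\sqrt{S/a_i}\le\alpha/2$ for every $i$, and projection at most doubles this error.
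\end{proof}

Recall \eqref{eq:compact} and $m\ge T/2$. The first two terms of \eqref{eq:n} contribute $O(L^4N_0)$ to the total of $2Rn$ users. In the pure version, $\sqrt S\,G=4L^2S\Lambda/\ps$, so the total is $O(L^4\Np)$. This proves part (i).

In the Gaussian version, if $H\le S/\alpha^2$, then
\[
\sqrt S\,G=\frac{4L^2\sqrt{SH\Lambda}}{\ps}\le\frac{4L^2S\sqrt\Lambda}{\alpha\ps}.
\]
The total is then $O(L^4\Na)$, which proves part (ii) in this case.

\subsubsection{Approximate DP when $H>S/\alpha^2$}
We combine the stable-subset method of \cite{KL,Convex} with subsampling. Let $n$ be the least integer with
\begin{equation}\label{eq:n2}
nm\ge C\Big(LU+\frac{LS}{\ps\alpha^2}+\frac{L^{5/2}S\sqrt{V/\ps}}\alpha\Big),
\end{equation}
and put
\[
N=\lceil2n/\eps\rceil,\qquad\kappa=\lceil4L\rceil,\qquad\Delta=\frac{48\kappa\sqrt{LV/\ps}}{nm}.
\]
Since $H>S/\alpha^2$, the first term of \eqref{eq:n2} dominates the second. Hence $N=O(L^4\Na)$ by \eqref{eq:compact}. Also $nm\ge8\kappa U$, and so $n\ge8\kappa$.

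For a set $J$ of users, let $F(J)$ be the empirical matrix with rows $K^J_{i\cdot}/k^J_i$, where a row is uniform if $k^J_i=0$. Call $I\subseteq[n]$ \emph{stable} if $\|F(J)-F(J')\|_F\le\Delta$ for all $J,J'\subseteq I$ of size at least $n-2\kappa-1$. The empty set is stable, and so is every subset of a stable set.

\begin{algo}\label{alg:stable}
\emph{Input:} $N$ users.
\begin{enumerate}
\item Choose a uniformly random set of $n$ users, and relabel it $[n]$.
\item Let $I$ be a largest stable set, with ties broken by a fixed rule. Put $\chi=n-|I|$.
\item If $\chi+\mathrm{Lap}(2)>\kappa/2$, output the uniform transition matrix.
\item Otherwise add independent Gaussian entries of standard deviation $2\Delta\sqrt L$ to $F(I)$, project the rows onto the simplex, and output the result.
\end{enumerate}
\end{algo}

\begin{lemma}[Privacy guarantee]
Algorithm~\ref{alg:stable} is $(\eps,\delta)$-DP.
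\end{lemma}
\begin{proof}
By (P2), it suffices to show that Steps 2--4 are $(1,\delta)$-DP. Take two inputs that differ in user $u$, with selected sets $I,I'$ and values $\chi,\chi'$. Removing $u$ from a set that is stable for one input gives a set that is stable for the other. So $|\chi-\chi'|\le1$, and the test in Step 3 is $\frac12$-DP.

Suppose that $\chi,\chi'\le\kappa$. Then $J=(I\cap I')\setminus\{u\}$ has at least $n-2\kappa-1$ elements, and $F(J)$ is the same for both inputs. The two matrices perturbed in Step 4 are each within $\Delta$ of $F(J)$, hence within $2\Delta$ of each other. By (P1) with $\eps'=\frac12$ and composition, the outputs are $(1,\delta)$-indistinguishable.

Otherwise $\chi,\chi'\ge\kappa$. On each input the algorithm then stops at Step 3, except with probability $e^{-\kappa/4}\le\delta$. The two output laws are within $\delta$ in total variation.
\end{proof}

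\begin{lemma}[Utility guarantee]
Algorithm~\ref{alg:stable} is $(\alpha,f)$-accurate.
\end{lemma}
\begin{proof}
Condition on the subsample. Work on the typical event that Lemmas~\ref{lem:occ} and~\ref{lem:res}(a) hold for $[n]$ and for each single user. Let $\bar P=F([n])$, so that $\|\bar P_i-P_i\|_2\le2(L/k_i^{[n]})^{1/2}$. Since $k_i^u\le k_i^{[n]}$,
\[
\|K^u_{i\cdot}-k^u_i\bar P_i\|_2\le\|E^u_i\|_2+k^u_i\|\bar P_i-P_i\|_2\le4\sqrt{Lk^u_i}.
\]
Let $J$ omit at most $2\kappa+1\le3\kappa$ users. Then $k^J_i\ge(\frac78nm-3\kappa U)\pi_i\ge nm\pi_i/2$, and
\[
F(J)_i-\bar P_i=-\frac1{k^J_i}\sum_{u\notin J}\big(K^u_{i\cdot}-k^u_i\bar P_i\big).
\]
It follows that
\[
\|F(J)-\bar P\|_F\le\sum_{u\notin J}\Big(\sum_i\frac{64Lk^u_i}{(nm\pi_i)^2}\Big)^{1/2}\le\frac{24\kappa\sqrt{LV/\ps}}{nm}=\frac\Delta2.
\]
Hence $[n]$ is stable and $\chi=0$. Typically the algorithm reaches Step 4, and every noise entry is at most $3\Delta L$ in absolute value. Before projection, each row then has $\ell_1$ error at most $3\sqrt{SL/(nm\ps)}+3S\Delta L$. This is at most $\alpha/2$ by \eqref{eq:n2}.
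\end{proof}

This completes the proof of Theorem~\ref{thm:upper}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Construction of the chains.}
Fix an even $s$ with $2\le s<S$. Put $A=[s]$, $d=s^2/4$ and $b=64\alpha\le1/2$. Let $\pi_i=\ps$ on $A$, and $\pi_i=(1-s\ps)/(S-s)\ge\ps$ elsewhere. For $\theta\in[-b,b]^d$, divide an $s\times s$ matrix $Q_\theta$ into $d$ blocks of size $2\times2$, and let block $l$ be
\[
\frac1s\begin{pmatrix}1+\theta_l&1-\theta_l\\1-\theta_l&1+\theta_l\end{pmatrix}.
\qquad\text{Define}\qquad
P_\theta=\gamma\Pi+(1-\gamma)\begin{pmatrix}Q_\theta&0\\0&\mathrm{Id}\end{pmatrix}.
\]
All entries of $P_\theta$ are positive. Since $Q_\theta$ is doubly stochastic, the block-diagonal matrix preserves $\pi$ and is a contraction on $L^2(\pi)$. Thus $\pi$ is stationary for $P_\theta$, and $\|P_\theta-\Pi\|_\pi\le1-\gamma$. Taking $k=1$ in the definition of $\gamma_{ps}$ shows that $P_\theta\in\mathcal C(S,\ps,\gamma)$.

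Start all users from $\pi$. A step from outside $A$ enters $A$ with probability $\gamma s\ps$. A trajectory therefore meets $A$ with probability at most $\min\{1,s\ps(1+\gamma T)\}\le q$, where
\begin{equation}\label{eq:q}
q:=\min\Big\{1,\frac{2s\ps T}\tau\Big\},\qquad\frac1q\asymp1+\frac\tau{s\ps T}.
\end{equation}
The probability of any given trajectory that avoids $A$ does not depend on $\theta$.

Given the estimate $\widehat P$, let $\hat\theta\in[-b,b]^d$ minimize $\rho(\widehat P,P_{\hat\theta})$. Averaging over the rows in $A$ gives $\rho(P_{\hat\theta},P_\theta)\ge(1-\gamma)\|\hat\theta-\theta\|_1/d$. If $\rho(\widehat P,P_\theta)\le\alpha$, the left side is at most $2\alpha$. So, for every $\theta$,
\begin{equation}\label{eq:acc}
\PP_\theta\big(\|\hat\theta-\theta\|_1\le bd/16\big)\ge3/4.
\end{equation}

\paragraph{Fingerprinting lower bound.}
Define the score of user $u$ by
\[
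\zeta^u=\sum_{t=1}^{T-1}\nabla_\theta\log P_\theta(X^u_t,X^u_{t+1}).
\]
It vanishes unless the trajectory meets $A$. Its summands are martingale differences, each with at most one nonzero coordinate. Hence $\zeta^u$ has mean zero and diagonal covariance. Each parameter affects four entries of $P_\theta$, all of them at least $(1-\gamma)/(2s)$. Therefore
\[
\EE_\theta(\zeta^u_l)^2\le4T\ps\frac{((1-\gamma)/s)^2}{(1-\gamma)/(2s)}\le\frac{8\ps T}s=:\iota.
\]

Now draw $\theta$ uniformly from $[-b,b]^d$. On the event in \eqref{eq:acc}, we have $\ip{\hat\theta}\theta\ge\|\theta\|_2^2-b^2d/16$. We always have $\ip{\hat\theta}\theta\ge-b\|\theta\|_1$. Thus
\[
\EE\ip{\hat\theta}\theta\ge\frac34\cdot\frac{b^2d}3-\frac{b^2d}{16}-\frac14\cdot\frac{b^2d}2=\frac{b^2d}{16}.
\]
The data space is finite, so $\EE_\theta\hat\theta_l$ is a polynomial in $\theta$, with $\partial_l\EE_\theta\hat\theta_l=\sum_u\EE_\theta[\hat\theta_l\zeta^u_l]$. Put $w_l=(b^2-\theta_l^2)\hat\theta_l$, so that $|w_l|\le b^3$. Integrating by parts in each $\theta_l$ gives
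\begin{equation}\label{eq:fp}
\sum_{u=1}^N\EE\ip w{\zeta^u}=2\,\EE\ip{\hat\theta}\theta\ge\frac{b^2d}8.
\end{equation}

\paragraph{Sampling term.}
The left side of \eqref{eq:fp} is at most $b^3\sum_l\EE|\sum_u\zeta^u_l|\le db^3\sqrt{N\iota}$. Hence
\begin{equation}\label{eq:lb1}
N\ge\frac1{64b^2\iota}\gtrsim\frac s{\ps T\alpha^2}.
\end{equation}

\paragraph{Privacy terms of $N_0$.}
Fix $u$. Define $w'$ like $w$, but from a run in which trajectory $u$ is replaced by a fixed trajectory. Given $\theta$, it is independent of $\zeta^u$, so $\EE\ip{w'}{\zeta^u}=0$. The score is nonzero with probability at most $q$, so Cauchy--Schwarz gives
\[
\EE|\ip{w'}{\zeta^u}|\le b^3\sqrt{q\iota d},\qquad\EE\|\zeta^u\|_1\le d\sqrt{q\iota}.
\]
Apply (P4) conditionally on $\theta$ and the data, with $B=b^3\|\zeta^u\|_1$, and then average. Since $\delta\sqrt d\le\eps$,
\[
\EE\ip w{\zeta^u}\le2b^3\sqrt{q\iota}\,(\eps\sqrt d+\delta d)\le4\eps b^3\sqrt{q\iota d}.
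\]
With \eqref{eq:fp} and \eqref{eq:q}, this yields
\begin{equation}\label{eq:lb2}
N\ge\frac{\sqrt d}{32b\eps\sqrt{q\iota}}\gtrsim\frac{s^{3/2}}{\alpha\eps\sqrt{\ps T}}+\frac{s\sqrt\tau}{\alpha\eps\ps T}.
\end{equation}
Let $s_0$ be the largest even integer below $S$, so that $s_0\ge S/2$. Taking $s=s_0$ in \eqref{eq:lb1} and \eqref{eq:lb2} gives $N\gtrsim N_0$.

\paragraph{Packing terms.}
Let $\mathcal V\subseteq\{\pm b\}^d$ be a maximal set with pairwise Hamming distances at least $d/4$. By Hoeffding's inequality $|\mathcal V|\ge e^{d/8}$, and so $|\mathcal V|\ge2$. The events in \eqref{eq:acc} are disjoint for distinct $\theta\in\mathcal V$.

Form a dataset $X^0$ by replacing every trajectory that meets $A$ with one fixed trajectory. The law of $X^0$ does not depend on $\theta$. Hence, for some $\theta\in\mathcal V$, the event in \eqref{eq:acc} has probability at most $1/|\mathcal V|$ when the estimator is run on $X^0$. By Markov's inequality, more than $k=\lfloor8Nq\rfloor$ trajectories are replaced with probability at most $1/8$.

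If $k=0$, then \eqref{eq:acc} gives $3/4\le1/8+1/2$, a contradiction that uses no privacy. So $N\ge1/(8q)$. Taking $s=2$ proves the first claim, $N\ge\tau/(32\ps T)$.

For a private estimator, apply (P3) on the event that at most $k$ trajectories are replaced. This gives
\[
\frac58\le e^{k\eps}\Big(\frac1{|\mathcal V|}+\frac\delta\eps\Big).
\]
The bracket is at most $\frac12+\frac1{48}$, so $k\eps\ge\log(6/5)$. It is also at most $2\max\{e^{-d/8},\delta/\eps\}$, so $k\eps\ge\min\{d/8,\log(\eps/\delta)\}-\log(16/5)$. Together these imply
\[
Nq\eps\gtrsim\min\{s^2,\log(\eps/\delta)\}.
\]
Finally take $s=\min\{s_0,2\lceil\sqrt M\rceil\}$. Since $1\le M\le S^2$, we have $s\asymp\sqrt M$. By \eqref{eq:q},
\[
N\gtrsim\frac M{\eps q}\asymp\frac M\eps+\frac{\sqrt M\,\tau}{\eps\ps T}.
\]
Combined with $N\gtrsim N_0$, this proves the theorem.\qed

\end{document}
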